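# Bounds for the Computational Power and Learning Complexity of Wide Neural Nets with Transcendental Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that a neural net of constant depth with a constant number of analog inputs has an exact digital simulation of polynomial size, even if it contains a whole layer of Gaussian, exponential, real-power or arctangent gates. The weights are arbitrary reals, and no gap between accepted and rejected outputs is assumed. On rational inputs of $n$ bits, such a net with $s$ gates agrees with the sign of one integer polynomial of degree and bit-length $(sn)^{O(1)}$, where the exponent does not depend on $s$. Hence the net can be simulated by a threshold circuit of depth 3 and polynomial size, and it is PAC-learnable under every distribution in time polynomial in $s$ and $n$. The proof rests on a new bound for cancellation in sums of exponentials. It also yields a form of Wilkie's conjecture for such sums that is polynomial in the number of terms.

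**Keywords:** Neural networks, analog computing, radial basis functions, threshold circuits, PAC-learning, rational points

## 1 Introduction

This paper concerns feedforward neural nets whose gates compute with real numbers. A gate applies an activation function to a polynomial in the outputs of its predecessors, and the net accepts if its output reaches a threshold. All parameters are arbitrary reals. The question is whether unlimited precision gives such a net any power that a digital circuit of comparable size lacks.

For piecewise polynomial activation functions and constant depth, Maass [M] showed that it does not: nets of polynomial size compute only functions in $TC^0$. He also proved that every fixed net of this type is PAC-learnable, and he argued that a small number of analog inputs is the natural setting for many learning problems. His method expands the computation into finitely many products of weights and treats each product as a new unknown. A Gaussian or an exponential has no such finite expansion.

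Much less is known for other activation functions. The simulation in [MSS] needs small weights and a gap between accepted and rejected outputs. The polynomial bound for the VC-dimension in [KM] needs neither, but it provides no circuit and no efficient learner. Learners based on polynomial approximation, as in [GKKT], have running times that grow with the weights. The recent paper [LRWW] records that an analogue of Maass's simulation for sigmoidal nets without a gap is still unknown.

There are two obstacles. First, the outputs of different gates may cancel to an arbitrarily high order, so approximating each gate says nothing about their sum. Second, a rational input may lie extremely close to the decision boundary. Even for a sum of $s$ square roots of integers, the known separation bounds call for a number of bits that is exponential in $s$.

We overcome both obstacles for nets of polynomial size with a constant number of analog inputs and one layer of *hyperexponential* gates. A constant number of piecewise polynomial layers may precede and follow that layer. The class contains radial basis function nets with arbitrary centers and covariances, softmax mixtures, and nets with a hidden layer of the sigmoids $y/\sqrt{1+y^2}$ or $\arctan y$. To our knowledge, no simulation or learning bound polynomial in the width was known for these nets without restrictions on the weights or the gap.

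In section 2 we show that the zeros of a sum of $s$ hyperexponential functions lie in a semialgebraic set of tiny measure and of complexity polynomial in $s$. The rational points of such a set lie on an algebraic hypersurface, where the argument can be repeated. Thus we never need a lower bound for the output at an individual input. Section 3 derives the simulation, and section 4 the learning result.

The descent to hypersurfaces comes from the counting of rational points ([BP], [Ha]). The closest earlier results are the proof of Wilkie's conjecture in [BNZ] and its sharp form in [BCN]. Their bounds are polynomial in $n$ for a *fixed* number of transcendental functions. They do not give polynomial dependence on that number. In one variable such dependence is available through Wronskians ([VP], [KS], [KPT]), which we also use. In two or more variables the Bézout-type bounds of [Kh] are exponential in the number of terms, and polynomial bounds are a long-standing open problem (see [BKLNZ]). Our proof needs no such bound. For square roots of a fixed list of numbers, small circuits were obtained in [BD]; here the radicands vary with the input.

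We do not settle the case of unboundedly many inputs, nor that of two transcendental layers. For the logistic function we obtain polynomial bounds only for logarithmically many gates (Remark 3.4).

**Definition 1.1** *A $C^1$ function $f$ on an open set $U\subseteq\mathbf R^k$ is hyperexponential of degree $\le\beta$ if*
$$\Delta\cdot\partial_i f=A_i\cdot f\qquad(i=1,\dots,k)$$
*for real polynomials $\Delta,A_1,\dots,A_k$ of degree $\le\beta$, where $\Delta$ has no zero in $U$. A $\beta$-sum is a sum of at most $\beta$ such functions.*

Examples are $ce^{Q}$ and $c|Q|^{\alpha}$, for a polynomial $Q$ and arbitrary reals $c,\alpha$ (the latter where $Q\neq0$). Hyperexponential functions are analytic and closed under products. Every polynomial $Q=(Q^2+Q+1)-(Q^2+1)$ is a sum of two of them.

**Definition 1.2** *An $(s,d)$-net is a feedforward net of depth $\le d$ with at most $s$ gates. Each gate applies an activation function $\gamma$ to a real polynomial of degree $\le d$ in its inputs. The function $\gamma$ has at most $s$ breakpoints, at which its values are arbitrary. For a polynomial gate, $\gamma$ is a polynomial of degree $\le d$ on each remaining open interval. For a hyperexponential gate, it is an $s$-sum on each of them. Every directed path contains at most one gate that is not polynomial. The net accepts if its output is at least a given real threshold.*

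We write $\mathbf Q_n$ for the set of fractions $a/b$ with integers $|a|\le2^n$ and $1\le b\le2^n$. The number $k$ of inputs and the number $d$ are constants. The notations $O(\cdot)$ and $\mathrm{poly}(\cdot)$ depend on these constants only, and never on a real coefficient.

**Definition 1.3** *A semialgebraic set has complexity $\le\beta$ if it is a boolean combination of sign conditions on at most $\beta$ real polynomials of degree $\le\beta$. An analytic function $g$ is algebraic of degree $\le\beta$ if $P(t,g(t))=0$ for some nonzero polynomial $P$ of degree $\le\beta$.*

**Remark 1.4** We use the following standard facts in bounded dimension (see [BPR]).

* There are $\mathrm{poly}(\beta)$ sign patterns of $\beta$ polynomials of degree $\le\beta$. Projections, boundaries and connected components of a set of complexity $\beta$ have complexity $\mathrm{poly}(\beta)$.
* Such a set splits into $\mathrm{poly}(\beta)$ *cells* of complexity $\mathrm{poly}(\beta)$. Up to a permutation of coordinates, a cell is the graph of an analytic map over a connected open subset of some $\mathbf R^m$. The coordinates of this map are algebraic of degree $\mathrm{poly}(\beta)$.
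* Fix $O(1)$ algebraic functions of degree $\le\beta$. A rational expression of degree $\mathrm{poly}(\beta)$ in them is algebraic of degree $\mathrm{poly}(\beta)$. So is a root of a polynomial of degree $\mathrm{poly}(\beta)$ with such coefficients.
* Restriction to a complex line does not raise the degree of an algebraic function. (For an exceptional line, take a limit of normalized equations on nearby lines.) On a real cube, a real analytic algebraic function of degree $\beta$ has a graph of complexity $\mathrm{poly}(\beta)$.

## 2 A Bound for the Complexity of the Sign of a Hyperexponential Sum

**Theorem 2.1** *Let $V\subseteq\mathbf R^k$ have complexity $\le\beta$, let $F$ be a $\beta$-sum on an open set containing $V$, and let $n\ge1$. Then $V$ can be partitioned into semialgebraic sets $V_-,V_0,V_+$ of complexity $\mathrm{poly}(\beta,n)$ such that $F$ has sign $\sigma$ at every point of $V_\sigma\cap\mathbf Q_n^k$.*

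*Furthermore, all but $\mathrm{poly}(\beta,n)$ of the zeros of $F$ in $V\cap\mathbf Q_n^k$ lie in connected semialgebraic sets of positive dimension on which $F$ vanishes.*

**Remark 2.2** The second assertion is the bound of Wilkie's conjecture for the zero set of $F$, with polynomial dependence on the number of terms. The first assertion also determines on which side of this zero set every other point of $V\cap\mathbf Q_n^k$ lies. No claim is made for points outside $\mathbf Q_n^k$.

**Proof of Theorem 2.1:** We first describe the plan. Most of a cell of $V$ can be covered by few charts on which each term of $F$ has the form $\pm e^{q_j}$ with $q_j$ holomorphic. The $q_j$ may vary arbitrarily fast. We put terms into the same *cluster* if their exponents differ by a slowly varying function.

Within a cluster the cancellation may be arbitrarily large. But after division by one term, the sum of a cluster is well approximated by a Taylor polynomial *relative to its own size*. Between different clusters only polynomially many bits can cancel, outside a set of tiny measure. Together these facts confine the zeros of $F$ to a thin semialgebraic set.

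In the following $1\le m\le k$ and $I:=[-1,1]^m$. We give $\mathbf C^m$ the maximum norm. We write $D(z,\rho)$ for the closed polydisc with center $z$ and radius $\rho$, $D(\rho):=D(0,\rho)$, and $\|G\|_\rho:=\max_{D(\rho)}|G|$. Complex lines are parametrized as $\tau\mapsto z+\tau v$ with $\|v\|=1$, and a prime denotes $d/d\tau$.

**Lemma 2.3** (classical)

a) *If $A$ is holomorphic, zero-free and algebraic of degree $\le\beta$ in the disc $|\tau-w|<\kappa$, then $|A'(w)/A(w)|=O(\beta/\kappa)$.*

b) *Let $G$ be holomorphic on $D(1)$ with $\|G\|_1\le2^N\|G\|_{1/2}$, and let $0<\eta<1/2$. Then $|G|\ge2^{-\mathrm{poly}(N,\log(1/\eta))}\|G\|_1$ on $[-\frac12,\frac12]^m$, outside a set of measure $\eta$.*

**Proof:** a) A nonconstant $A$ takes each value at no more than $\beta$ points. By Landau's theorem the image of $\log A$ contains a disc of radius $\Omega(\kappa|A'(w)/A(w)|)$. This disc cannot contain $\beta+1$ points that are congruent modulo $2\pi i$.

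b) Cartan's estimate ([L], Lecture 11) states the following. If $|f|\le1$ in the unit disc and $|f(a)|\ge2^{-N}$ for some $|a|\le\frac12$, then $|f|\ge2^{-O(N\log(2/\eta))}$ on $[-\frac12,\frac12]$ outside a set of length $\eta$. Start at a point where $\|G\|_{1/2}$ is attained. Apply the estimate with $\eta/m$ to one coordinate after another, and use Fubini's theorem. ∎

A *chart* is a holomorphic map $\varphi:D(10)\to\mathbf C^m$ that is real on real points and has the form $\varphi_i(t)=a_i(t_1,\dots,t_{i-1})+b_it_i$ with constants $0<b_i\le1$. It does not increase the measure of subsets of $I$. The next lemma is a simple relative of the parametrizations in [Y] and [BN].

**Lemma 2.4** *Let $R\ne0$ be a real polynomial of degree $\le\beta$ in $m$ variables, and let $0<\varepsilon<1/2$. There are $\mathrm{poly}(\beta,\log(1/\varepsilon))$ charts $\varphi$, algebraic of degree $\mathrm{poly}(\beta)$, such that each $R\circ\varphi$ is zero-free on $D(10)$ and the sets $\varphi(I)$ cover $I$ up to measure $\varepsilon$.*

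**Proof:** We use induction on $m$, the case $m=0$ being trivial. Call the variables $x$ and $y$, where $y$ is the last one. Replace $R$ by the square-free part of $yR$. Let $c(x)$ be its leading coefficient in $y$, and let $z_1,z_2,\dots$ be its roots. The product
$$\prod_{i,j,l}\bigl(Y-c\cdot(2z_i-z_j-z_l)\bigr)$$
is a polynomial in $x$ and $Y$ of degree $\mathrm{poly}(\beta)$. Apply the induction hypothesis, with $\varepsilon/4$, to $c$ times its lowest nonzero coefficient in $Y$.

On each resulting chart $\hat\varphi$ the number of vanishing expressions $2z_i-z_j-z_l$ is constant and equal to its generic value. Hence the roots are distinct and holomorphic, and each expression is either identically zero or zero-free. Subdivide the real cube into $\mathrm{poly}(\beta)$ equal cubes and rescale each of them. By Lemma 2.3 a) we may then assume that, between any two points of the polydisc of radius 10, each expression changes by at most $1/50$ of its absolute value.

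The function $\overline{z_j(\bar t)}$ is one of the roots, say $z_l(t)$. Put $a_j:=(z_j+z_l)/2$, so that $a_j=\mathrm{Re}\,z_j$ on real points.

Consider $t\in[-1,1]^{m-1}$ and $y\in[-1,1]$. Choose $j$ so that $\rho:=|y-z_j(t)|$ is minimal. Then $\rho\le1$, because $0$ is a root. At a loss of measure $\varepsilon/2$ we may assume $\rho=\Omega(\varepsilon/\beta)$. Let $b$ be the power of 2 with $\rho/200<b\le\rho/100$. Choose an integer $\nu$ with $|\nu|\le200$ and $|y-a_j(t)-\nu b|\le b$. Then the chart
$$\varphi(t^*,t_m):=\bigl(\hat\varphi(t^*),\ a_j(t^*)+b(\nu+t_m)\bigr)$$
covers $(\hat\varphi(t),y)$. On $D(10)$ the number $\varphi_m-z_i(t^*)$ differs from $y-z_i(t)$ by at most
$$11b+\tfrac1{50}|z_i(t)-a_j(t)|\ \le\ 11b+\tfrac1{50}\bigl(|y-z_i(t)|+\rho\bigr)\ <\ |y-z_i(t)|.$$
Thus $R\circ\varphi$ is zero-free. Only $\mathrm{poly}(\beta,\log(1/\varepsilon))$ triples $(j,b,\nu)$ occur. ∎

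**Definition 2.5** *A $\beta$-system on a polydisc is a list of at most $\beta$ holomorphic functions $q_j$ with*
$$dq_j=\sum_{i=1}^k\frac{A_{ji}(\psi)}{\Delta(\psi)}\,d\psi_i .$$
*Here $\psi_1,\dots,\psi_k$ are holomorphic and algebraic of degree $\le\beta$, the polynomials $A_{ji},\Delta$ have degree $\le\beta$, and $\Delta(\psi)$ is zero-free. For given constants $c_j$ and a set $J$ of indices we put $F_J:=\sum_{j\in J}c_je^{q_j}$.*

A $\beta$-system remains one if we translate or rescale the variables, add constants to the $q_j$, or subtract one $q_j$ from all of them.

The next lemma says that $F_J$ cannot grow much faster than its terms, however much they cancel.

**Lemma 2.6** *There is $p=\mathrm{poly}(\beta)$ with the following property. For every $\beta$-system on $D(2)$, every $F_J$ and every complex line there is a set $Z$ of at most $p$ points of the line such that the following holds.*

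*Let $0<\kappa\le1/4$ and $\Lambda\ge p/\kappa$. Let $\gamma$ be a path of unit speed in the line, from $w$ to $w^*$, that stays in $D(3/2)$ and at distance $\ge2\kappa$ from $Z$. Assume $|q_j'|\le\Lambda$ for $j\in J$ within distance $1/\Lambda$ of $\gamma$. Then $M(w):=\max_{|\tau-w|\le1/\Lambda}|F_J|$ satisfies*
$$M(w^*)\le\Lambda^{2\beta}\exp\Bigl(\int_\gamma\bigl(\max_{j\in J}\mathrm{Re}(q_j'\dot\gamma)+p/\kappa\bigr)\,|d\tau|\Bigr)\,M(w).$$

**Proof:** Number the terms so that $f_i:=e^{q_i}$, $i=1,\dots,l$, form a basis for the span of the $e^{q_j}$, $j\in J$, on the line. Write the Wronskians as $W_i:=W(f_1,\dots,f_i)=f_1\cdots f_i\,B_i$, with $W_0=B_0=1$.

Implicit differentiation expresses each $\psi_i'$ rationally in $\tau$ and $\psi_i$. So the quotients $f_j^{(\nu)}/f_j$ with $\nu<\beta$ are rational in $(\tau,\psi)$, with numerators and a common denominator of degree $\mathrm{poly}(\beta)$. Hence each $B_i$ is holomorphic, not identically zero, and algebraic of degree $\mathrm{poly}(\beta)$. Let $Z$ consist of the zeros of all $B_i$.

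Put $y_i:=W(f_1,\dots,f_{i-1},F_J)/W_{i-1}$, so that $y_1=F_J$ and $y_{l+1}=0$. The Frobenius factorization of the differential operator that annihilates $f_1,\dots,f_l$ gives
$$y_i'=\phi_iy_i+y_{i+1},\qquad \phi_i=q_i'+B_i'/B_i-B_{i-1}'/B_{i-1}.$$
By Lemma 2.3 a) we can choose $p\ge\max(|Z|,30\beta)$ so that $|\phi_i-q_i'|+1\le p/\kappa$ within distance $\kappa$ of $\gamma$. Let $Y$ be the euclidean norm of $(y_1,\dots,y_l)$. By Gronwall's inequality, $Y(w^*)$ is at most $Y(w)$ times the exponential in the claim. For the same reason $M(w^*)\le e^2Y(w^*)$.

Finally, apply Cauchy's estimate to $y_{i+1}=y_i'-\phi_iy_i$ on discs about $w$ whose radii decrease from $1/\Lambda$ in steps of $1/(\beta\Lambda)$. This gives $Y(w)\le\sqrt\beta\,(3\beta\Lambda)^{\beta-1}M(w)$, and the claim follows. ∎

To find suitable paths we use a simple observation. Among parallel lines, or concentric circles, whose parameter ranges over an interval longer than $4\kappa|Z|$, one stays at distance $\ge2\kappa$ from $Z$.

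We measure the spread of the exponents in $J$ by
$$\omega_J(z,\rho):=\max_{i,j\in J}\ \max_{D(z,\rho)}\bigl|(q_i-q_j)-(q_i-q_j)(z)\bigr|.$$
The following estimates are in the spirit of Turán's lemma [N] and of the Bernstein inequalities in [RY].

**Lemma 2.7** *Consider a $\beta$-system on $D(2)$.*

a) *Let $0<\delta\le1/8$ and $0<\rho\le5/4$, and assume $\|q_j\|_{\rho+2\delta}\le\Lambda_0$ for $j\in J$. Then for every $z\in D(\rho)$*
$$\|F_J\|_\rho\le2^{\mathrm{poly}(\beta,\Lambda_0,1/\delta)}\max_{D(z,\delta)}|F_J|.$$

b) *One has $\omega_J(0,3/2)\le2^{\mathrm{poly}(\beta)}\omega_J(0,1)$. There is $\delta\le1/12$, depending only on $\beta$, with $1/\delta=\mathrm{poly}(\beta)$ and $\omega_J(0,1+3\delta)\le2\,\omega_J(0,1)$.*

**Proof:** a) Let $z^*\in D(\rho)$. Take a line on which $z$ has parameter $0$ and $z^*$ has a parameter $\ell\in[0,2]$. Put $\kappa:=\delta/(40p)$ and $\Lambda:=\max(\Lambda_0/\delta,\,p/\kappa)$. Then $|q_j'|\le\Lambda$ in $D(\rho+\delta)$.

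Choose a line $\mathrm{Im}\,\tau=b\in[0,\delta/8]$ and a circle about $\ell$ with radius in $[\delta/4,\delta/2]$, both at distance $\ge2\kappa$ from $Z$. Apply Lemma 2.6 from the point $ib$ along the line to the circle, and then around the circle. The maximum principle now bounds $|F_J(z^*)|$.

b) Restrict $g=q_i-q_j$ to a line through $0$. Then $g'$ is algebraic of degree $\mathrm{poly}(\beta)$, and we may assume that it is not identically zero. Choose a circle about $0$ with radius in $[3/2,7/4]$ and a chord $\mathrm{Im}\,\tau=b\in[0,1/2]$, both at distance $1/\mathrm{poly}(\beta)$ from the zeros of $g'$. On these $|g''/g'|\le\mathrm{poly}(\beta)$ by Lemma 2.3 a). Hence
$$\max_{|\tau|\le3/2}|g'|\le2^{\mathrm{poly}(\beta)}|g'(ib)|\le2^{\mathrm{poly}(\beta)}\omega_J(0,1).$$
Integration gives the first claim. The second follows because $\log\omega_J(0,\rho)$ is convex in $\log\rho$, by the three circles theorem. ∎

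We come to the central step. At the scale where the spread of $J$ reaches a certain polynomial threshold, $F_J$ splits into two parts that cannot cancel much.

**Lemma 2.8** *There is $\Gamma=\mathrm{poly}(\beta)$ such that the following holds for every $\beta$-system on $D(2)$. If $\omega_J(0,1)=\Gamma$, then $J$ has a partition into nonempty sets $J_1,J_2$ such that for all $0<\eta<1/2$*
$$|F_{J_1}|+|F_{J_2}|\le2^{\mathrm{poly}(\beta,\log(1/\eta))}\,|F_J|$$
*on $[-\frac12,\frac12]^m$, outside a set of measure $\eta$.*

**Proof:** Take $p$ from Lemma 2.6 and $\delta$ from Lemma 2.7 b). Put $h:=\delta^2/(32\beta)$ and $\kappa:=h/(20p)$. These numbers do not depend on $\Gamma$. So we can choose $\Gamma=\mathrm{poly}(\beta)$ so large that $\Lambda:=2\Gamma/\delta$ satisfies
$$\Lambda\ge p/\kappa\qquad\text{and}\qquad\Lambda^{4\beta}\exp\bigl(2hp/\kappa-h\Gamma/(2\beta)\bigr)\le\tfrac12.\tag{1}$$

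Divide all terms by one $e^{q_j}$ with $j\in J$, and move constants into the $c_j$. Then $\|q_j\|_{1+3\delta}\le2\Gamma$ for $j\in J$. In $D(1+\delta)$ the first and second derivatives of $q_j$ in unit directions are therefore bounded by $\Lambda$ and $2\Gamma/\delta^2$.

Since $\omega_J(0,1)=\Gamma$, there are $i,j\in J$, $z\in D(1)$ and a unit vector $v$ with $\mathrm{Re}\,\partial_v(q_i-q_j)(z)\ge\Gamma$. So the sorted numbers $\mathrm{Re}\,\partial_vq_j(z)$ have a gap of length at least $\Gamma/\beta$. Split $J$ at this gap. In $D(z,4h)$ each of these numbers moves by at most $\Gamma/(4\beta)$. Hence there is $\mu$ with $|\mu|\le\Lambda$ such that throughout $D(z,4h)$
$$\mathrm{Re}\,\partial_vq_j\le\mu\quad(j\in J_1),\qquad\mathrm{Re}\,\partial_vq_j\ge\mu+\Gamma/(2\beta)\quad(j\in J_2).$$

Let $z^*\in D(z,h)$, and consider the line $z^*+\tau v$. Let $Z_1,M_1$ and $Z_2,M_2$ belong to $F_{J_1}$ and $F_{J_2}$ as in Lemma 2.6. Choose a line $\mathrm{Im}\,\tau=b\in[0,h/2]$ and a circle about $0$ with radius in $[h/2,h]$, both at distance $\ge2\kappa$ from $Z_1\cup Z_2$. Let $w$ be a point where they meet. The $1/\Lambda$-neighborhoods of the circle and of the segment $[w-h,w]$ lie in $D(z,4h)$.

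We traverse this segment forwards for $J_1$ and backwards for $J_2$. Lemma 2.6 gives
$$M_1(w)\le\theta_1M_1(w-h),\qquad M_2(w-h)\le\theta_2M_2(w),$$
where $\theta_1=\Lambda^{2\beta}e^{h(\mu+p/\kappa)}$ and $\theta_2=\Lambda^{2\beta}e^{h(-\mu-\Gamma/(2\beta)+p/\kappa)}$. By (1) we have $\theta_1\theta_2\le\frac12$.

Put $N:=\|F_J\|_{1+\delta}$. Since $F_{J_1}+F_{J_2}=F_J$, we have $|M_1-M_2|\le N$ at both ends of the segment. Thus
$$M_1(w)\le\theta_1\bigl(\theta_2(M_1(w)+N)+N\bigr),$$
and so $M_1(w)\le(1+2\theta_1)N\le2^{\mathrm{poly}(\beta)}N$. Lemma 2.6 along the circle and the maximum principle give $|F_{J_1}(z^*)|\le2^{\mathrm{poly}(\beta)}N$.

This holds for all $z^*\in D(z,h)$. Two applications of Lemma 2.7 a) now yield
$$\|F_{J_1}\|_1\le2^{\mathrm{poly}(\beta)}N,\qquad N\le2^{\mathrm{poly}(\beta)}\|F_J\|_{1/2}.$$
The claim follows from Lemma 2.3 b) for $F_J$, together with $|F_{J_2}|\le|F_J|+|F_{J_1}|$. ∎

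**Lemma 2.9** *Let the $q_j$ be a $\beta$-system on $D(10)$ that is real on real points. Assume that $F=\sum_j\pm e^{q_j}$ is not identically zero, and let $0<\varepsilon<1/2$. Then the zeros of $F$ in $I$ lie in a semialgebraic set $T\subseteq I$ of measure $O(\varepsilon)$ and complexity $\mathrm{poly}(\beta,\log(1/\varepsilon))$.*

**Proof:** Here "poly" stands for $\mathrm{poly}(\beta,\log(1/\varepsilon))$. Join $i$ and $j$ if $\omega_{\{i,j\}}(0,3)\le2\Gamma$. The connected components of this graph are the *clusters*.

*Cancellation between clusters.* Suppose that $J$ is not contained in a cluster. For $t\in I$ we have $D(3)\subseteq D(t,4)$, and hence $\omega_J(t,4)>\Gamma$. By continuity $\omega_J(t,\rho)=\Gamma$ for some $\rho=\rho(t)\in(0,4)$. After rescaling, Lemma 2.8 applies to the real cube with center $t$ and radius $\rho/2$. By Vitali's covering lemma, finitely many of these cubes, of total measure $O(1)$, cover $I$. Thus outside a set of measure $O(\eta)$, every point of $I$ has a splitting of $J$ that satisfies the inequality of Lemma 2.8.

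Take $\eta:=2^{-\beta}\varepsilon$, and discard the exceptional sets of all $J$. Their total measure is $O(\varepsilon)$. At a remaining point, split the full index set repeatedly until each part lies in a cluster. This takes fewer than $\beta$ splittings. The parts depend on the point, but the clusters $K$ do not. By the triangle inequality,
$$\sum_K|F_K|\le2^{\mathrm{poly}}\,|F|.\tag{2}$$

*The size of a cluster.* Ignore the clusters with $F_K\equiv0$. For the others write $F_K=e^{u_K}G_K$, where $u_K$ is one $q_j$, $j\in K$, plus a real constant chosen so that $\|G_K\|_2=1$. We have $\omega_K(0,3)\le2\beta\Gamma$. So Lemma 2.7 a), rescaled by 2, gives $\|G_K\|_1\ge2^{-\mathrm{poly}}$.

Each difference $u=u_{K^*}-u_K$ with $K^*\ne K$ is nonconstant. It satisfies $\|u\|_2\le2^{\mathrm{poly}}\|u\|_1$, by two applications of Lemma 2.7 b).

Put $E:=\max_Ke^{u_K}$ on $I$. By (2) and Lemma 2.3 b) there are $\lambda=2^{-\mathrm{poly}}$ and a set $S$ of measure $O(\varepsilon)$ such that on $I\setminus S$
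$$|F|\ge\lambda E,\qquad|u|\ge\lambda\|u\|_2\ \text{ for all differences }u.\tag{3}$$

*Approximation.* Let $\tilde G_K$ and $\tilde u$ be the Taylor polynomials of degree $r$ at $0$, where $\zeta:=2^{1-r}/\lambda\le\frac12$. On $I$ their errors are at most $2^{-r}$ and $2^{-r}\|u\|_2$. Let $X\subseteq I$ be the set where $|\tilde u|<\lambda\|u\|_2/2$ for some $u$. By (3), $X\subseteq S$.

Outside $X$ we have $|u-\tilde u|\le\zeta|\tilde u|$. Hence $u$ and $\tilde u$ have the same sign, and if this sign is negative then
$$|e^u-e^{\tilde u}|\le\zeta|\tilde u|e^{-|\tilde u|/2}\le\zeta .$$
In particular, the signs of the $\tilde u$ determine the cluster $K$ with $E=e^{u_K}$.

Let $e_r$ vanish below $-r$ and equal a Taylor polynomial of $\exp$ of degree $O(r)$ on $[-r,0]$, so that $|e_r-\exp|\le2^{-r}$ on $(-\infty,0]$. On $I\setminus X$ define, with the cluster $K$ just determined,
$$\Phi:=\tilde G_K+\sum_{K^*\ne K}\tilde G_{K^*}\cdot e_r(\tilde u_{K^*}-\tilde u_K).$$
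For a suitable $r=\mathrm{poly}$ we get $|\Phi-F/E|\le\lambda/4$. On each sign pattern of the polynomials $\tilde u$ and $\tilde u+r$, the function $\Phi$ is a polynomial of degree poly. So $T:=X\cup\{|\Phi|\le\lambda/2\}$ has complexity poly. It contains all zeros of $F$ in $I$, and by (3) it is contained in $S$. ∎

The arithmetic step is the method of [BP], in the form that uses Siegel's lemma. It is essential that the required measure does not depend on the complexity of $T$.

**Lemma 2.10** *There is $\varepsilon_n>0$ with $\log(1/\varepsilon_n)=O(n^m)$ such that the following holds. If $T\subseteq I$ has complexity $\le\beta$ and measure $\le\varepsilon_n$, then some nonzero polynomial of degree $\mathrm{poly}(\beta,n)$ vanishes on $T\cap\mathbf Q_n^m$.*

**Proof:** Let $\ell:=c\,n^{m-1}$ for a large integer constant $c$, and let $r:=4mn\ell$. The number $N=\binom{\ell+m}m$ of monomials of degree $\le\ell$ exceeds $4r^{m-1}$. Put $\varepsilon_n:=2^{-mr}$. Every point of $T$ lies within $2^{-r}$ of the boundary $\partial T$, which has dimension less than $m$.

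We use Lemma 2 of [BNZ] (arXiv version) for the semialgebraic set $\partial T$. It provides $\mathrm{poly}(\beta,r)$ maps $g:(0,1)^{m-1}\to\partial T$, with all partial derivatives of order $\le r$ bounded by 1, whose images are $2^{-r}$-dense in $\partial T$.

For a monomial $x^\alpha$ of degree $\le\ell$, the derivatives of $g^\alpha$ of order $\nu\le r$ are bounded by $\ell^\nu$. Cut the domain into cubes of side $1/(2m\ell)$ and rescale them. Then each $g^\alpha$ is within $2^{-r}$ of its Taylor polynomial of degree $r-1$. This polynomial has at most $r^{m-1}$ coefficients, each bounded by 1.

There are more than $2^{rN/2}$ polynomials $P$ of degree $\le\ell$ with coefficients in $\{0,\dots,2^{r/2}\}$. Round the Taylor coefficients of $P\circ g$ to precision $2^{-r/2}r^{1-m}$. Each has at most $2^{2r}$ possible rounded values. Since $rN/2>2r\cdot r^{m-1}$, two polynomials give the same list.

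Their difference $P\ne0$ satisfies $|P\circ g|\le(N+1)2^{-r/2}$. It has Lipschitz constant at most $N\ell2^{r/2}$ on $I$. So at all points of $I$ within $2^{1-r}$ of the image of $g$,
$$|P|\le(N+1+2N\ell)\,2^{-r/2}<2^{-mn\ell}.$$
At a point of $\mathbf Q_n^m$ the value of $P$ is a fraction with denominator at most $2^{mn\ell}$, and hence it is zero. The product of these polynomials over all $g$ proves the lemma. ∎

We can now finish the *proof of Theorem 2.1*. Divide the coordinates by $2^n$ and replace $n$ by $2n$. Only points of $[-1,1]^k$ then matter, so we may assume $V\subseteq[-1,1]^k$. We use induction on the dimension of $V$, and treat each of its cells separately.

Let the cell be the graph of $\theta$ over a connected open set $C\subseteq I$, and regard $F$ as an analytic function on $C$. If the cell is a point, or if $F\equiv0$ on it, there is nothing to do. Otherwise let $\Delta$ be the product of the denominators in Definition 1.1 for the terms of $F$. Let $R$ be the product of

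* the nonzero polynomials that define $C$,
* the leading coefficients and discriminants of irreducible equations for the coordinates of $\theta$,
* the constant term of an irreducible equation for $\Delta(x,\theta(x))$.

Apply Lemma 2.4 to $R$ with $\varepsilon_n/2$. Each $\varphi(I)$ is contained in $C$ or disjoint from it, and we keep the charts of the first kind.

Since $D(10)$ is simply connected and $R\circ\varphi$ is zero-free, $\psi:=(\varphi,\theta\circ\varphi)$ extends holomorphically to $D(10)$, and $\Delta(\psi)$ is zero-free there. For each term $f$ of $F$, the function $f\circ\psi$ is either identically zero or zero-free on $I$. In the second case its logarithmic differential has the form in Definition 2.5. This form is closed on $I$, and hence on $D(10)$. So $f\circ\psi=\pm e^{q}$, and these functions $q$ are a $\mathrm{poly}(\beta)$-system that is real on real points.

Apply Lemma 2.9 on each chart, with $\varepsilon$ a small constant times $\varepsilon_n$ divided by the number of charts. Let $T\subseteq C$ consist of the images of the resulting sets and of the uncovered part of $C$. Then $T$ contains all zeros of $F$ in $C$. It has measure $\le\varepsilon_n$ and complexity $\mathrm{poly}(\beta,n)$.

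On each connected component of $C\setminus T$ the sign of $F$ is constant and nonzero. By Lemma 2.10, the points of $\mathbf Q_n^k$ in the cell that lie above $T$ belong to a subset of smaller dimension and of complexity $\mathrm{poly}(\beta,n)$. The induction hypothesis applies to this subset. The rest of the cell above $T$ contains no point of $\mathbf Q_n^k$ and may be put into $V_0$.

The recursion has depth at most $k$, so all bounds remain polynomial. Every zero in $V\cap\mathbf Q_n^k$ ends up either in one of $\mathrm{poly}(\beta,n)$ cells that are points, or in a cell of positive dimension on which $F\equiv0$. This proves both assertions. ∎

## 3 Upper Bounds for Neural Nets with a Layer of Hyperexponential Gates

**Theorem 3.1** *Let $\mathcal N$ be an $(s,d)$-net with $k$ inputs and arbitrary real parameters, and let $n\ge1$.*

a) *There is an integer polynomial $P$ in $k$ variables, of degree and coefficient length $\mathrm{poly}(s,n)$, that is positive at all points of $\mathbf Q_n^k$ accepted by $\mathcal N$ and negative at all other points of $\mathbf Q_n^k$.*

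b) *The decision of $\mathcal N$ on $\mathbf Q_n^k$ is computed from the bits of the numerators and denominators by a threshold circuit of depth 3, whose size and integer weights are bounded by $\mathrm{poly}(s,n)$.*

*In particular, arrays of such nets with $s=n^{O(1)}$ compute only functions in nonuniform $TC^0$.*

**Remark 3.2** The theorem covers the tests
$$\sum_{j\le s}a_je^{-(x-c_j)^TM_j(x-c_j)}\ge b,\qquad\frac{\sum_{j\le s}R_j(x)e^{Q_j(x)}}{\sum_{j\le s}e^{Q_j(x)}}\ge b,\qquad\sum_{j\le s}a_j\,\mathrm{dist}(x,c_j)\ge b,$$
where $R_j,Q_j$ have bounded degree, dist is the euclidean distance, and all coefficients are arbitrary reals. The proof also applies to any set $\{x\in V:F(x)\ge0\}$ as in Theorem 2.1, for example to sums of product units with real exponents. With one further layer that copies the input bits, the weights in b) can be taken from $\{-1,0,1\}$.

**Proof of Theorem 3.1:** We first show that the accepted points of $\mathbf Q_n^k$ are cut out by a semialgebraic set of complexity $\mathrm{poly}(s,n)$.

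Level by level we maintain a partition of $\mathbf R^k$ into $\mathrm{poly}(s,n)$ sets $V$ of complexity $\mathrm{poly}(s,n)$. On $V\cap\mathbf Q_n^k$, the output of each gate treated so far agrees with a $\mathrm{poly}(s)$-sum defined near $V$. This sum is a polynomial of bounded degree if the gate and all its ancestors are polynomial gates.

The argument $F$ of a gate on the next level is then again such a sum. For each breakpoint $b$ of the gate, partition $V$ by applying Theorem 2.1 to $F-b$. If $F$ is a polynomial of bounded degree, use the exact sign sets of $F-b$ instead. The common refinement over all gates of the level and all breakpoints has $\mathrm{poly}(s,n)$ parts, because $k$ is constant.

On the points of $\mathbf Q_n^k$ in one part, each gate uses a fixed piece or breakpoint of its activation function. A polynomial gate therefore outputs a $\mathrm{poly}(s)$-sum. For a hyperexponential gate, $F$ is a polynomial of bounded degree, and the chain rule shows the same. After $d$ levels we apply Theorem 2.1 to the comparison with the outer threshold.

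a) Acceptance on $\mathbf Q_n^k$ is now a function $\chi:\{-1,1\}^B\to\{-1,1\}$ of $B=\mathrm{poly}(s,n)$ conditions $R_i(x)>0$, for real polynomials $R_i$ of degree $\mathrm{poly}(s,n)$.

Since $\mathbf Q_n^k$ is finite, we can shift and scale $R_i$ so that $R_i\ge1$ where its condition holds and $R_i\le-1$ where it fails. These are linear inequalities for $\mathrm{poly}(s,n)$ coefficients. After clearing denominators, their entries are integers of length $\mathrm{poly}(s,n)$. A solvable system of this kind has a rational solution of polynomial length, regardless of the number of inequalities (Lemma 2.4 of [M]). Hence we may assume that the $R_i$ have integer coefficients of length $\mathrm{poly}(s,n)$, and that $1\le|R_i|\le2^L$ on $\mathbf Q_n^k$ with $L=\mathrm{poly}(s,n)$.

We combine them with the polynomials of [Ne] and [BRS]. Put $A(y):=\prod_{\nu=0}^L(y+2^\nu)^{2B}$. For $1\le y\le2^L$ all ratios $|2^\nu-y|/(2^\nu+y)$ are at most 1, and one is at most $1/3$. Thus $0\le A(-y)\le9^{-B}A(y)$. Define
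$$P(x):=\sum_{\sigma\in\{-1,1\}^B}\chi(\sigma)\prod_{i=1}^BA(\sigma_iR_i(x)).$$
For $x\in\mathbf Q_n^k$ the product for the true sign pattern is positive, and at least $9^B$ times any other product. So $P$ has the required sign. Its degree and coefficient length are $\mathrm{poly}(s,n)$.

b) Multiply $P$ by powers of the denominators of the inputs. This gives a polynomial $P^*$ in $2k$ integers with $0<|P^*|<2^{L^*}$, where $L^*=\mathrm{poly}(s,n)$. Let $M$ be the product of the first $L^*+1$ primes $\pi$. By the Chinese remainder theorem,
$$P^*/M\equiv\vartheta:=\sum_\pi c_\pi/\pi\pmod 1,$$
where $c_\pi\in\{0,\dots,\pi-1\}$ depends only on the $2k$ integers modulo $\pi$.

Each of these residues is determined by a weighted sum of input bits with weights in $\{0,\dots,\pi-1\}$. Since $k$ is constant, the $2k$ sums can be packed into one linear form with weights $\mathrm{poly}(s,n)$. Any function of this form is a linear combination of $\mathrm{poly}(s,n)$ threshold gates applied to it. These gates make up the first layer, and $\vartheta$ is a linear combination of their outputs.

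Now $P^*>0$ holds exactly if the fractional part of $\vartheta$ is less than $1/2$, that is, if
$$\sum_{\nu=0}^{L^*}\bigl([\vartheta\ge\nu]-[\vartheta\ge\nu+\tfrac12]\bigr)\ge1.$$
This is a threshold circuit of depth 2 over the first layer, with small weights at its top gate. By [GHR], every such circuit is equivalent to one of depth 2 and polynomial size in which all weights are polynomially bounded integers. ∎

**Remark 3.3** Theorem 3.1 remains true if the activation functions of the hyperexponential gates also contain terms $g$ with a rational derivative of degree $\le s$, such as $\arctan$ and $\log$. Indeed $g=\lim_{\epsilon\to0}(e^{\epsilon g}-1)/\epsilon$, so all sums in the proof become pointwise limits of $\mathrm{poly}(s)$-sums.

The first assertion of Theorem 2.1 extends to a pointwise limit $F$ of $\beta$-sums. On the finite set $V\cap\mathbf Q_n^k$, choose $\delta>0$ so that all nonzero values of $|F|$ exceed $2\delta$, and choose a $\beta$-sum $\tilde F$ with $|F-\tilde F|<\delta$. Then apply the theorem to $\tilde F-\delta$ and $\tilde F+\delta$.

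**Remark 3.4** For a hidden layer of $s$ logistic gates followed by a linear threshold, clearing denominators produces $2^s$ exponentials. We then obtain the bound $\mathrm{poly}(2^s,n)$, which is polynomial for $s=O(\log n)$. We leave open whether $\mathrm{poly}(s,n)$ holds for every fixed $k$.

Part a) fails for unbounded depth, since piecewise linear nets can then oscillate exponentially often. With two hyperexponential gates on a path, part a) would bound the sign changes on the integers of sums of powers of sparse polynomials. This leads to questions of the same kind as the real $\tau$-conjecture [K].

## 4 PAC-Learning on Wide Analog Neural Nets

In the learning results of [M] both the number of inputs and the architecture are fixed. We keep the first assumption and drop the second. The running time is counted in bit operations, and it does not depend on the weights of the target net.

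**Theorem 4.1** *For all constants $k$ and $d$ there is an algorithm with the following property. It receives $s,n,\varepsilon,\delta$, and random examples from an arbitrary distribution on $\mathbf Q_n^k$, labelled by an unknown $(s,d)$-net with arbitrary real parameters. In time $\mathrm{poly}(s,n,1/\varepsilon,\log(1/\delta))$ it outputs a polynomial whose sign, with probability at least $1-\delta$, has error at most $\varepsilon$.*

**Proof:** Let $\ell=\mathrm{poly}(s,n)$ be the degree bound of Theorem 3.1 a), and let $N:=\binom{\ell+k}k$. The sets $\{P>0\}$ with $\deg P\le\ell$ have VC-dimension at most $N$. By [BEHW] it suffices to find one that is consistent with $O(\varepsilon^{-1}(N\log(2/\varepsilon)+\log(2/\delta)))$ examples.

Require $P(x)\ge1$ for each positive example and $P(x)\le-1$ for each negative one. This is a linear program for the $N$ coefficients of $P$, with rational entries of length $\mathrm{poly}(s,n)$. By Theorem 3.1 a) it is feasible, and it can be solved in polynomial time [Sch]. ∎

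**Remark 4.2** The algorithm needs to know neither the architecture nor the activation functions, and it never evaluates a transcendental function. It also applies to the nets of Remark 3.3. The assumption on $k$ cannot be dropped under standard cryptographic assumptions, since the class would then contain intersections of polynomially many halfspaces in high dimension [KlS].
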